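# A Sharp Preview Threshold for Time-Varying Control Barrier Functions of High-Order Integrator Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decoupled design of Wiltz and Dimarogonas moves a fixed Control Barrier Function (CBF) along with a constraint of which only a speed bound is known. This article determines how far the certified speed can be improved for a chain of $n$ integrators with bounded input whose output must stay in a translating interval, asymptotically as $n\to\infty$. We compare with all designs, linear or not, that see the motion $T$ time units ahead. For $T=2\beta n/\pi$, the best design exceeds the best decoupled certificate by a factor asymptotic to $1/(1-\beta)$ if $\beta<1$, of order $n^{2/3}$ if $\beta=1$, and asymptotic to $4mn/\pi^2$ if $\beta>1$, where $m$ is the positive solution of $m=\tanh(\beta m)$. Here the certificate uses the Lipschitz constant of the CBF in the direction of translation. The transition takes place in a window of width $n^{1/3}$. In all three regimes, the bounds are matched by time-varying CBFs built from linear filters.

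**Index Terms:** Control Barrier Functions, Constrained Control, Preview Control, Fundamental Limitations, Time-Varying Systems.

## I. Introduction

A system with bounded input can stay inside a moving constraint set only if the set moves slowly enough. The admissible speed depends on the dynamics and on how much of the future motion the controller knows. When a design method certifies a low speed, it therefore matters whether the cause is the method, the actuator, or missing information.

Control Barrier Functions (CBF) [2] certify constraint satisfaction through control-invariant sets. For equivariant dynamics, Wiltz and Dimarogonas [1] obtain time-varying CBFs of the form
$$B(t,x)=b\big(D(x;p(t))\big)+\lambda$$
from one time-invariant CBF $b$. Their condition on the motion $p$ is a speed bound, so $b$ need not be recomputed when $p$ changes. The alternative is to design for a motion known in advance. The speed given up by avoiding this is not quantified in [1].

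In this article, we quantify it for $y^{(n)}=u$ with the constraint $|y-p(t)|\le r$ and large $n$. Normalize to $|u|\le1$ and $|\dot p|\le1$, let $\rho_n(T)$ be the infimal radius $r$ attainable with preview $T$, and put $\tau=2n/\pi$. We prove that, as $n\to\infty$,
$$
\rho_n(T)\;
\begin{cases}
\sim\tau-T, & (T-\tau)/n^{1/3}\to-\infty,\\
\asymp n^{1/3}, & T-\tau=O(n^{1/3}),\\
\sim \pi/(2m), & (T-\tau)/n^{1/3}\to+\infty,
\end{cases}
$$
where $m>0$ solves $m=\tanh(mT/\tau)$, the Curie–Weiss equation of statistical mechanics. The reason is that an oscillation of frequency $\omega<1$ needs time about $\tau\operatorname{artanh}(\omega)/\omega$ to appear at the output, whatever the controller does. Preview $T>\tau$ thus makes exactly the frequencies below $m$ usable.

For these systems, it follows that the rate condition of [1], applied to a suitable $b$, is asymptotically optimal without preview. It falls short of the optimum with full knowledge by a factor asymptotic to $4n/\pi^2$.

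The closest work on safety with preview is by Liu and Ozay. For discrete-time Brunovsky systems with box state constraints and unconstrained input, they find a horizon beyond which preview no longer helps [3]. For fixed discrete-time linear systems, they give conditions for exponential convergence to the infinite-preview safe set [4]. Seiler, Ozdemir and Balas [5] compute the optimal peak error as a function of preview for a one-state problem with an actuator rate limit. CBFs with preview are constructed in [6], tracking bounds without preview in [7], and $H_\infty$ performance with preview is studied in [8], [9]. These works do not give the dependence on order and preview obtained here. Our threshold marks where the main benefit of preview begins, whereas those of [3], [5] mark where it ends.

Several ingredients are classical. We use Butterworth polynomials [10] and the Poisson-integral argument behind Bode's gain–phase relation [11], [8]. A cube-root transition scale is known for the related Daubechies filters [12]. The value $\pi/2$ for $T=\infty$ is the Favard constant of approximation theory [13], and we do not claim that case as new.

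*Notation:* We write $H$ for the unit step, $\delta_t$ for the Dirac measure, $e_j$ for the unit vectors, and $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$. The Dini derivative is $db(x;z)=\liminf_{\eta\downarrow0}(b(x+\eta z)-b(x))/\eta$. The relation $\sim$ means that the ratio tends to one, and $\asymp$ that it stays between positive constants. Constants $C$ are absolute and constants $C_\varepsilon$ depend only on $\varepsilon$; both may change from line to line. Except in Section IV-A, we take $n\ge15$. Throughout,
$$\tau=\frac{2n}{\pi},\qquad w=n^{1/3},\qquad \gamma(\omega)=\frac{\operatorname{artanh}\omega}{\omega}=\sum_{j\ge0}\frac{\omega^{2j}}{2j+1}.$$

## II. Background

Consider the chain of integrators
$$\dot x=Ax+e_nu,\qquad |u|\le a,\tag{1}$$
with $x=(y,\dot y,\dots,y^{(n-1)})$, the upper shift matrix $A$, and measurable inputs. Since $Ae_1=0$, it is equivariant under $D(x;p)=x-pe_1$. Let $\mathcal M_v$ be the set of $v$-Lipschitz motions $p:\mathbb R\to\mathbb R$ that vanish for $t\le0$.

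### A. Shiftable CBFs

Following [1], a Lipschitz function $b$ with compact $\{b\ge0\}$ is a *$\Lambda$-shiftable CBF* if, for an extended class $\mathcal K$ function $\alpha$,
$$\sup_{|u|\le a}db(x;Ax+e_nu)\ge-\alpha(b(x))\qquad\text{whenever }b(x)\ge-\Lambda.\tag{2}$$
We call $B(t,x)$ a *time-varying CBF* if the analogous inequality for the time-augmented dynamics holds wherever $B\ge0$.

Let $\lambda\in(0,\Lambda]$, and let $\alpha_p$ be a convex or concave class $\mathcal K$ function with $\alpha(-\xi)\le-\alpha_p(\xi)$ on $[0,\Lambda]$. By [1, Thm. 4], $b(x-p(t)e_1)+\lambda$ is a time-varying CBF if
$$|\dot p|\le\alpha_p(\lambda)/\ell_b,\tag{3}$$
where $\ell_b$ is a Lipschitz constant of $b$. The proof needs this constant only in the direction $e_1$, and the obstacle example of [1] uses such a directional constant. We adopt this reading, which can only increase the right-hand side of (3).

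If $\{b\ge-\lambda\}$ is a nonempty subset of $\{|x_1|\le r\}$, we call $\alpha_p(\lambda)/\ell_b$ a *certified speed* for radius $r$. The supremum of all certified speeds is denoted by $v_n^{\rm dec}$.

### B. Designs with Preview

To compare (3) with every other method, we retain only the safe sets that a method produces.

**Definition 1.** A *design* with radius $r$, speed $v$ and preview $T\in[0,\infty]$ assigns to each $p\in\mathcal M_v$ and $t\ge0$ a nonempty set $\mathcal C_p(t)\subseteq\{x:|x_1-p(t)|\le r\}$ such that:

1. from every $x(t_0)\in\mathcal C_p(t_0)$, some trajectory of (1) satisfies $x(t)\in\mathcal C_p(t)$ for all $t\ge t_0$;
2. $\mathcal C_p(t)$ depends only on the restriction of $p$ to $(-\infty,t+T]$.

This includes nonlinear controllers with memory, for which $\mathcal C_p(t)$ consists of the closed-loop state. The case $T=\infty$ allows a separate design for each motion.

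For fixed $a,r$, let $v_n(T)$ be the supremum of the speeds for which a design exists. For $a=v=1$, let $\rho_n(T)$ be the infimum of the radii; it is nonincreasing in $T$. With $t_*=(v/a)^{1/(n-1)}$, the substitution $y(t)=vt_*\tilde y(t/t_*)$ identifies designs with the parameters
$$(a,v,r,T)\qquad\text{and}\qquad\big(1,\,1,\,r/(vt_*),\,T/t_*\big).\tag{4}$$

### C. Auxiliary Results on Filters

The series for $\gamma$ gives, for $0\le\omega_1\le\omega_2<1$ and $0\le\omega\le1-\varepsilon$,
$$\tau\gamma(\omega_2)-\tau\gamma(\omega_1)\ge\tfrac n5(\omega_2^2-\omega_1^2),\qquad \tau\gamma(\omega)-\tau\le C_\varepsilon n\omega^2.\tag{5}$$
The Butterworth polynomial is
$$P(s)=\prod_{j=1}^n(1+se^{i\vartheta_j}),\qquad\vartheta_j=-\frac\pi2+\frac{(2j-1)\pi}{2n}.$$
It has real coefficients, and its zeros have real part at most $-\sin(\pi/2n)\le-1/n$. Moreover,
$$P(s)P(-s)=1+(-1)^ns^{2n},\qquad |P(i\omega)|^2=1+\omega^{2n}.\tag{6}$$

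**Lemma 1.** Let $\varepsilon\in(0,1)$.

(a) For $|\omega|\le1-\varepsilon$, we have $P(i\omega)=\exp\big(i\tau\int_0^\omega\gamma+R(\omega)\big)$, where $R$ and each of its derivatives are bounded uniformly in $n$.

(b) For all real $\omega$, we have $|P(1/w+i\omega)|\ge|\omega|^n$. If $0\le\Omega\le1-\varepsilon$ and $|\omega|\ge\Omega$, then
$$\log|P(1/w+i\omega)|\ge\tau\gamma(\Omega)/w-C_\varepsilon.$$

*Proof.* (a) For $|s|<1$, the sum $\sum_j\log(1+se^{i\vartheta_j})$ is a Riemann sum for
$$\frac n\pi\int_{-\pi/2}^{\pi/2}\log(1+se^{i\vartheta})\,d\vartheta=\tau\sum_{j\ge0}\frac{(-1)^js^{2j+1}}{(2j+1)^2}.$$
The error is analytic in $s$ and bounded by $C_\varepsilon$ on $|s|\le1-\varepsilon/2$. Apply Cauchy's estimates and set $s=i\omega$.

(b) In the right half-plane, $\log|P|$ is the Poisson integral of its boundary values, since this holds for each linear factor. With $\sigma=1/w$, (6) yields
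$$\log|P(\sigma+i\omega)|\ge nU(\omega),\qquad U(\omega)=\frac\sigma\pi\int_{|z|>1}\frac{\log|z|}{\sigma^2+(z-\omega)^2}\,dz.$$
Including $|z|\le1$ decreases the integral and gives $\log|\sigma+i\omega|$. This proves the first claim.

The function $U$ is even and nondecreasing in $|\omega|$. Indeed, $\max\{\log|z|,0\}=\int_1^\infty 1_{|z|>c}\,dc/c$, and the Poisson integral of each indicator has this property. For $|z|>1$ we have $|z-\Omega|\ge\varepsilon$, so
$$nU(\Omega)\ge\Big(1-\frac{\sigma^2}{\varepsilon^2}\Big)\frac{n\sigma}\pi\int_{|z|>1}\frac{\log|z|}{(z-\Omega)^2}\,dz=\Big(1-\frac{\sigma^2}{\varepsilon^2}\Big)\sigma\tau\gamma(\Omega).$$
The integral equals $2\gamma(\Omega)$ by integration by parts. As $\sigma^3\tau=2/\pi$, the second claim follows. ∎

Define real, exponentially decaying kernels $g_\pm$ by
$$\hat g_\pm(\omega)=\frac1{P(\pm i\omega)(1+iw\omega)^{12}}.$$
The kernel $g=g_+$ vanishes for $t\le0$ and has integral one.

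**Lemma 2.** For $j\in\{n-1,n\}$,
$$\|g_\pm\|_1\le C,\qquad\int|t-\tau|\,|g(t)|\,dt\le Cw,\qquad\|g_\pm^{(j)}\|_1\le C/w.$$

*Proof.* Put $Q=P'/P$ and $\xi=w\omega$. Then
$$|Q(i\omega)-\tau|\le Cw(1+|\xi|)^5,\qquad|Q'(i\omega)|\le Cw^2(1+|\xi|)^7.$$
For $|\omega|\le1/2$, this follows from Lemma 1(a), which bounds the left-hand sides by $C(1+n\omega^2)$ and $C(1+n|\omega|)$. For $|\omega|\ge1/2$, use $w\le2|\xi|$ and the bounds $|Q(i\omega)|\le n^2$ and $|Q'(i\omega)|\le n^3$ given by the location of the zeros.

Consequently, $J(\xi)=e^{i\tau\xi/w}/P(i\xi/w)$ and its first two derivatives are bounded by $C(1+|\xi|)^{10}$. The function $f(t)=wg_\pm(\pm\tau+wt)$ has transform $J(\pm\xi)(1+i\xi)^{-12}$. By Cauchy–Schwarz and Plancherel,
$$\int(1+|t|)|f|\,dt\le C\big(\|\hat f\|_2+\|\hat f''\|_2\big)\le C.$$
This proves the first two bounds.

For $6\le k\le n$, (6) gives $|\omega|^k/|P(i\omega)|\le|\omega|^6$. Hence $\omega^j/P(\pm i\omega)$ is bounded by $|\xi|^6/w^6$, and its $\xi$-derivative by $(n+n^2)|\xi|^6/w^7\le2|\xi|^6/w$. The transform of $wg_\pm^{(j)}(wt)$ and its first derivative therefore have $L^2$ norm at most $C/w$. Cauchy–Schwarz and Plancherel give the last bound. ∎

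For an integrable kernel $k$ with $\int k=1$, define the step-response error
$$E_T(k)=\|H*k-H(\cdot-T)\|_1\le\int|t-T|\,|k(t)|\,dt.\tag{7}$$

**Lemma 3.** For every $\varepsilon>0$, there is a real function $\phi$ with $\hat\phi\in C_c^\infty(-1,1)$, $\int\phi=1$ and $E_0(\phi)\le\pi/2+\varepsilon$.

*Proof.* We use the following classical fact [14]: for every $\sigma>0$, some real entire function $G$ of exponential type at most $\sigma$ satisfies $\|G-H\|_1=\pi/(2\sigma)$. Choose $\sigma<1$ so that this is less than $\pi/2+\varepsilon$.

Take a real $\phi_1$ with $\hat\phi_1\in C_c^\infty(-\sigma,\sigma)$ and $\int\phi_1=1$. Then $f=G-H*\phi_1$ is integrable, and $\hat f$ is supported in $[-\sigma,\sigma]$ by the Paley–Wiener theorem. Take a real $\chi$ with $\chi(0)=1$ and $\hat\chi\in C_c^\infty(-1,1)$, and set $f_\eta(t)=\chi(\eta t)f(t)$. Then $\hat f_\eta\in C_c^\infty(-1,1)$ for $0<\eta<1-\sigma$, and $f_\eta\to f$ in $L^1$ as $\eta\downarrow0$. Thus $\phi=\phi_1+f_\eta'$ works for small $\eta$. ∎

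## III. Main Results

We first construct time-varying CBFs with preview, and then show that no design does asymptotically better. The comparison with the decoupled design follows. Unless stated otherwise, $a=v=1$.

### A. Time-Varying CBFs via Filtering

By pole placement, there are a row vector $F$ and a quadratic norm $\|\cdot\|_*$, both depending on $n$, such that
$$\|e^{(A+e_nF)t}z\|_*\le e^{-t}\|z\|_*\ \ (t\ge0),\qquad|z_1|\le\|z\|_*,\qquad|Fz|\le\tfrac12\|z\|_*.\tag{8}$$
The last two inequalities are obtained by multiplying the norm by a large constant.

**Lemma 4.** Let $T<\infty$, and let a real $k\in W^{n-1,1}(\mathbb R)$ vanish for $t\le0$, with $\int k=1$ and $\|k^{(n-1)}\|_1\le1/2$. For each $\eta\in(0,1]$, there are time-varying CBFs whose zero superlevel sets form a design with preview $T$ and radius $E_T(k)+\eta$.

*Proof.* Set $y_p(t)=(k*p)(t+T)$, and let $x_p$ be the corresponding state. It depends only on $p$ up to time $t+T$. Since $p=H*\dot p$, we have $|y_p-p|\le E_T(k)$. The input $u_p(t)=(k^{(n-1)}*\dot p)(t+T)$ is continuous and bounded by $1/2$. Define
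$$B_p(t,x)=\eta-\|x-x_p(t)\|_*.$$
Where $B_p\ge0$, (8) shows that $u=u_p+F(x-x_p)$ is admissible, that $B_p$ does not decrease under this input, and that $|x_1-p(t)|\le E_T(k)+\eta$. ∎

**Proposition 5.** (a) For all sufficiently large $n$ and all finite $T\ge0$,
$$\rho_n(T)\le|\tau-T|+Cw.$$

(b) Let $\varepsilon\in(0,1/2)$, and let $n$ be large in terms of $\varepsilon$. If $1/w\le\Omega\le1-\varepsilon$ and $T\ge\tau\gamma(\Omega)+\varepsilon n\Omega^2/5$, then
$$\rho_n(T)\le\frac1\Omega\Big(\frac\pi2+\varepsilon+\frac{C_\varepsilon}{(w\Omega)^3}\Big).$$

*Proof.* (a) Apply Lemma 4 to $k=g$. By Lemma 2 and (7), $E_T(g)\le|\tau-T|+E_\tau(g)\le|\tau-T|+Cw$.

(b) By monotonicity, assume $T=\tau\gamma(\Omega)+\varepsilon n\Omega^2/5$. Put $\kappa=w\Omega\ge1$. Take $\phi$ from Lemma 3 and let $k_0(t)=\Omega\phi(\Omega(t-T))$. Then $E_T(k_0)\le(\pi/2+\varepsilon)/\Omega$, but $k_0$ does not vanish for $t\le0$. To correct this, write $k_0=g*\psi$, where $\psi$ is the real Schwartz function with $\hat\psi=\hat k_0/\hat g$. We show that $\psi$ is small on the negative half-line.

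By Lemma 1(a),
$$\psi(t)=\frac\Omega{2\pi}\int_{-1}^1e^{i\Phi(\xi)}\,\hat\phi(\xi)e^{R(\Omega\xi)}(1+i\kappa\xi)^{12}\,d\xi,\qquad\Phi(\xi)=\Omega\xi(t-T)+\tau\int_0^{\Omega\xi}\gamma.$$
For $t\le0$ and $|\xi|\le1$,
$$|\Phi'(\xi)|\ge\Omega|t|+\varepsilon\kappa^3/5,\qquad|\Phi^{(j)}(\xi)|\le C_\varepsilon\kappa^3\quad(2\le j\le8),$$
where the case $j=2$ uses $|\gamma'(\omega)|\le C_\varepsilon|\omega|$. The factor multiplying $e^{i\Phi}$ has compact support in $(-1,1)$, and its derivatives up to order seven are bounded by $C_\varepsilon\kappa^{12}$. Seven integrations by parts give $|\psi(t)|\le C_\varepsilon\Omega\kappa^{12}(\Omega|t|+\kappa^3)^{-7}$. Hence
$$\int_{-\infty}^0(1+\Omega|t|)\,|\psi(t)|\,dt\le C_\varepsilon\kappa^{-3}.\tag{9}$$

Let $\psi_-=\psi1_{t<0}$ and $\nu=\psi_--(\int\psi_-)\delta_0$. The measure $\psi-\nu$ is supported in $[0,\infty)$ and has mass one. Thus
$$k=g*(\psi-\nu)=k_0-g*\nu$$
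vanishes for $t\le0$ and has integral one. Since $\|H*\nu\|_1\le\int|t||\psi_-|\,dt$, (9) and Lemma 2 yield
$$E_T(k)\le E_T(k_0)+\|g\|_1\|H*\nu\|_1\le\big(\pi/2+\varepsilon+C_\varepsilon\kappa^{-3}\big)/\Omega.$$
Bernstein's inequality for band-limited functions gives $\|k_0^{(n-1)}\|_1\le\Omega^{n-1}\|\phi\|_1$. Therefore $\|k^{(n-1)}\|_1\le(1-\varepsilon)^{n-1}\|\phi\|_1+C_\varepsilon/w\le1/2$ for large $n$, and Lemma 4 applies. ∎

### B. Lower Bounds for Arbitrary Designs

The next lemma limits the response of any design to a motion that it could not see at time zero. Define
$$W(\xi)=\frac{(1+|\xi|)^{12}\,e^{\tau/w}}{|P((1+i\xi)/w)|}.$$

**Lemma 6.** Suppose a design with radius $r$ and finite preview $T$ exists. Let $p\in\mathcal M_1$ be bounded and vanish for $t\le T$, and let $M\ge\max\{1,r+\|p\|_\infty\}$. Every finitely supported real measure $\mu$ of total variation one satisfies
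$$\Big|\int p\,d\mu\Big|\le r+CM\int W(\xi)\,\Big|\int e^{(1+i\xi)(t-\tau)/w}\,d\mu(t)\Big|\,d\xi.\tag{10}$$
Moreover, for $0\le\Omega\le1-\varepsilon$,
$$\int(1+|\xi|)W\,d\xi\le C,\qquad\int_{|\xi|\ge w\Omega}W\,d\xi\le C_\varepsilon(1+w\Omega)^{13}e^{-(\tau\gamma(\Omega)-\tau)/w}.\tag{11}$$

*Proof.* We start with (11). For $|\xi|\le2w$, apply Lemma 1(b) with $|\xi|/(4w)$ in place of $\Omega$. Together with (5), this gives $W(\xi)\le C(1+|\xi|)^{12}e^{-\xi^2/80}$. The first claim of Lemma 1(b) gives
$$\int_{|\xi|\ge2w}(1+|\xi|)W\,d\xi\le Cw^{14}e^{\tau/w}2^{-n}\le Ce^{-n/2}.$$
These two estimates prove the first bound.

For the second, put $\kappa=w\Omega$ and $X=(\tau\gamma(\Omega)-\tau)/w$. By (5), $X\le C_\varepsilon\kappa^2\le C_\varepsilon n^{2/3}$. For $K\ge1$, Lemma 1(b) gives $W\le C_\varepsilon(1+|\xi|)^{12}e^{-X}$ on $\kappa\le|\xi|\le K\kappa$. By the preceding estimates, the range $|\xi|\ge K\kappa$ contributes at most $Ce^{-K^2\kappa^2/160}+Ce^{-n/2}$. This is at most $C_\varepsilon e^{-X}$ once $K$ is large in terms of $\varepsilon$.

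We turn to (10). The motions $p$ and $-p$ agree up to time $T$, so $\mathcal C_p(0)=\mathcal C_{-p}(0)$. From one point of this set, choose safe outputs $y_+$ for $p$ and $y_-$ for $-p$. Then $y=(y_+-y_-)/2$ has zero initial state. Extended by zero to $t<0$, it satisfies
$$|y-p|\le r,\qquad|y|\le M,\qquad|y^{(n)}|\le1\qquad\text{on }\mathbb R.$$
Its intermediate derivatives are bounded by the Landau–Kolmogorov inequality [15].

The kernel $f=P(-\partial_t)g_-$ has transform $(1+iw\omega)^{-12}$ and vanishes for $t<0$. Hence $z=f*P(\partial_t)y$ also vanishes for $t<0$. By (6),
$$z=g_-*y+(-1)^ng_-^{(n)}*y^{(n)},$$
so Lemma 2 gives $\|z\|_\infty\le CM$. On the line $\operatorname{Re}s=1/w$, the Laplace transform of $z$ is therefore bounded by $CMw$, and that of $y$ obeys
$$|Y(s)|\le CMw\,|1+ws|^{12}/|P(s)|.$$
This bound is integrable on the line. Insert the inversion formula, with $s=(1+i\xi)/w$, into $\int y\,d\mu$. Together with $|\int(p-y)\,d\mu|\le r$, this proves (10). ∎

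For $\beta>1$, let $m(\beta)\in(0,1)$ be the solution of $\gamma(m)=\beta$, equivalently of $m=\tanh(\beta m)$. Set $m(\infty)=1$. For a sequence $T=T_n$,
$$(T-\tau)/w\to+\infty\quad\Longrightarrow\quad w\,m(T/\tau)\to\infty.\tag{12}$$
Indeed, either $m\ge1/2$, or (5) gives $(T-\tau)/w\le C(wm)^2$.

**Proposition 7.** (a) If $\Delta=\tau-T\ge w$, then $\rho_n(T)\ge\Delta-w\log(\Delta/w)-Cw$.

(b) For each $K\ge0$, there is $c_K>0$ such that $\rho_n(T)\ge c_Kw$ whenever $T\le\tau+Kw$ and $n$ is large in terms of $K$.

(c) If $(T_n-\tau)/w\to+\infty$, then $\liminf_{n\to\infty}m(T_n/\tau)\,\rho_n(T_n)\ge\pi/2$.

*Proof.* Consider any design with radius $r$ and preview $T$.

(a) We may assume $r\le\Delta$. Let $p$ rise from zero with slope one on $[T,\tau]$ and be constant elsewhere. Take $M=2\Delta$ and $\mu=\delta_{t_0}$ with $t_0=\tau-w\log(\Delta/w)$. Then (10) and (11) give $\Delta-w\log(\Delta/w)\le r+Cw$.

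(b) Let $h=\eta w$ with $\eta\in(0,1)$ fixed below, and assume $r\le h$. Let $p$ rise from zero with slope one on $[T,T+h]$ and be constant elsewhere. Take $M=2h$, which exceeds one for large $n$, and $\mu=(\delta_{T+h}-\delta_T)/2$. The inner integral in (10) is bounded by $\eta(1+|\xi|)e^{K+1}$. Thus $h/2\le r+Ce^K\eta h$. Choosing $\eta$ with $Ce^K\eta\le1/4$ gives $r\ge\eta w/4$.

(c) Write $T=T_n$ and $m=m(T/\tau)$, and fix $\varepsilon\in(0,1/2)$. We use the triangle wave
$$p_h(t)=\int_0^{\max\{t,0\}}\operatorname{sgn}\cos(\pi s/h)\,ds.$$
It takes the value $(-1)^jh/2$ at $t=(j+\frac12)h$ for $j=0,1,\dots$. We treat two sets of indices $n$ separately.

*Case 1: $(1+2\varepsilon)m\ge1$.* Here the classical averaging argument suffices. Let $h=\pi/(1+\varepsilon)$, and let $y$ be a safe output for $p_h$. The averages $N^{-1}\sum_{j=0}^{N-1}(-1)^jy(t+jh)$ stay within $r$ of $p_h$ on $t\ge0$. Their derivatives up to order $n$ are bounded uniformly in $N$. By Arzelà–Ascoli, a subsequence converges locally uniformly to some $\bar y$ with
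$$|\bar y-p_h|\le r,\qquad|\bar y^{(n)}|\le1,\qquad\bar y(t+h)=-\bar y(t).$$
The Fourier series of $\bar y$ contains only the frequencies $j(1+\varepsilon)$ with $j$ odd, and its coefficients are bounded by $|j(1+\varepsilon)|^{-n}$. Hence $\|\bar y\|_\infty\le3(1+\varepsilon)^{-n}$ and $r\ge h/2-o(1)$. It follows that
$$mr\ge\frac{\pi}{2(1+\varepsilon)(1+2\varepsilon)}-o(1).$$

*Case 2: $(1+2\varepsilon)m<1$.* Set
$$\kappa=wm,\qquad\Omega=(1+\varepsilon)m,\qquad h=\frac\pi{(1+2\varepsilon)m},\qquad\Gamma=\frac{\varepsilon nm^2}5,\qquad N=\Big\lfloor\frac\Gamma h\Big\rfloor-1.$$
Then $\Omega\le1-\varepsilon/2$. By (12), $\kappa\to\infty$, so $h/w\to0$ and eventually $N\ge\varepsilon\kappa^3/20$. We may assume $r\le h/2$. Apply Lemma 6 with $p=p_h(\cdot-T)$, $M=h$ and
$$\mu=2^{-N}\sum_{j=0}^N(-1)^j\binom Nj\delta_{t_j},\qquad t_j=T+(j+\tfrac12)h.$$
Then $\int p\,d\mu=h/2$. With $s=(1+i\xi)/w$, the inner integral in (10) has modulus
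$$e^{(t_N-\tau)/w}\,\Big|\frac{1-e^{-sh}}2\Big|^N.\tag{13}$$
Since $T=\tau\gamma(m)$, (5) gives $\tau\gamma(\Omega)\ge T+2\Gamma$. Hence
$$t_N\le T+\Gamma\le\tau\gamma(\Omega)-\Gamma.\tag{14}$$

For $|\xi|\ge w\Omega$, bound the second factor in (13) by one. By (11) and (14), this range contributes at most
$$C_\varepsilon(1+2\kappa)^{13}e^{-\Gamma/w}=C_\varepsilon(1+2\kappa)^{13}e^{-\varepsilon\kappa^2/5}=o(1)$$
to the outer integral in (10).

For $|\xi|\le w\Omega$ and large $n$,
$$\Big|\frac{1-e^{-sh}}2\Big|\le\sin\Big(\frac\pi2\cdot\frac{1+\varepsilon}{1+2\varepsilon}\Big)+\frac h{2w}\le q_\varepsilon<1,$$
with $q_\varepsilon$ depending only on $\varepsilon$. By (5) and (14), the first factor in (13) is at most $e^{C_\varepsilon\kappa^2}$. This range therefore contributes at most $Ce^{C_\varepsilon\kappa^2}q_\varepsilon^{\varepsilon\kappa^3/20}=o(1)$.

Thus (10) reads $h/2\le r+o(h)$, that is, $mr\ge\pi/(2(1+2\varepsilon))-o(1)$.

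In both cases, the error terms do not depend on the design. Letting $n\to\infty$ and then $\varepsilon\downarrow0$ proves (c). ∎

### C. The Preview Threshold

**Theorem 8.** Let $T_n\in[0,\infty]$ and $n\to\infty$.

1. If $(T_n-\tau)/n^{1/3}\to-\infty$, then $\rho_n(T_n)\sim\tau-T_n$.
2. If $(T_n-\tau)/n^{1/3}$ is bounded, then $\rho_n(T_n)\asymp n^{1/3}$.
3. If $(T_n-\tau)/n^{1/3}\to+\infty$, then $\rho_n(T_n)\sim\dfrac\pi{2\,m(T_n/\tau)}$.

In each case, the upper bound is achieved by the time-varying CBFs of Lemma 4.

*Proof.* The first two claims follow from Proposition 5(a) and Proposition 7(a),(b). The lower bound in the third is Proposition 7(c). For the upper bound, put $m=m(T_n/\tau)$ and $\Omega=(1-\varepsilon)m$. Then $w\Omega\to\infty$ by (12). Since $m^2-\Omega^2\ge\varepsilon\Omega^2$, (5) gives $T_n\ge\tau\gamma(\Omega)+\varepsilon n\Omega^2/5$, which is trivial if $T_n=\infty$. Proposition 5(b) yields
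$$\limsup_{n\to\infty}m\,\rho_n(T_n)\le\frac{\pi/2+\varepsilon}{1-\varepsilon}.$$
Let $\varepsilon\downarrow0$. ∎

Below the threshold, the chain behaves to leading order like a pure delay of length $\tau$. Above it, the chain behaves like an ideal system of bandwidth $m$. In terms of speed, the result reads as follows.

**Corollary 9.** Fix $a,r>0$ and $\beta\in[0,\infty]$. As $n\to\infty$,
$$
v_n(\beta\tau)\;
\begin{cases}
\sim\dfrac{\pi r}{2(1-\beta)n},&\beta<1,\\[2mm]
\asymp n^{-1/3},&\beta=1,\\[1mm]
\to\dfrac{2r}\pi\,m(\beta),&\beta>1.
\end{cases}
$$

*Proof.* By (4), a design exists if $vt_*\rho_n(T/t_*)<r$, and none exists if $vt_*\rho_n(T/t_*)>r$. Existence is preserved when $v$ decreases. In the three cases, test $v=c/n$, $v=cn^{-1/3}$ and $v=c$, respectively, with $c>0$ fixed. Then $t_*=1+O(n^{-1}\log n)$, so $T/t_*=\beta\tau+O(\log n)$ for finite $\beta$. The claims follow from Theorem 8 and the continuity of $m$. ∎

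*Remark 1.* Theorem 8 and Corollary 9 also hold for outputs in $\mathbb R^d$, with Euclidean radius and speed and with $u\in[-a,a]^d$, the geometry of the tracking example in [1]. For the lower bounds, use motions along the first axis and keep the first component of each trajectory. For the upper bounds, apply the kernels componentwise, since the convolution estimates hold in the Euclidean norm.

### D. Decoupled Design

It remains to locate the rate condition (3) on this scale. The CBF constructed below is a distance to the set of tracking errors reachable under the filter $g$. Such reachable sets are a standard tool in robust invariance [16].

**Theorem 10.** Fix $a,r>0$. Then $v_n^{\rm dec}\le v_n(0)$, and $v_n^{\rm dec}\sim\pi r/(2n)$ as $n\to\infty$. Consequently, for fixed $\beta\in[0,\infty]$,
$$
\frac{v_n(\beta\tau)}{v_n^{\rm dec}}\;
\begin{cases}
\to1/(1-\beta),&\beta<1,\\
\asymp n^{2/3},&\beta=1,\\
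\sim4\,m(\beta)\,n/\pi^2,&\beta>1.
\end{cases}
$$

*Proof.* Let $\alpha_p(\lambda)/\ell_b$ be a certified speed, let $0<v<\alpha_p(\lambda)/\ell_b$, and put $\mathcal S=\{b\ge-\lambda\}$. At each $z$ with $b(z)=-\lambda$, (2) provides an admissible $u$ with
$$db(z;Az+e_nu-ce_1)>0\qquad\text{for all }|c|\le v.$$
This velocity lies in the contingent cone of $\mathcal S$ at $z$. For an affine system with a compact convex input set, the existence of such a velocity at every boundary point makes a closed set control-invariant, by the viability theorem [17]. Apply this to $\dot z=Az+e_nu-ce_1$, where $z=x-p(t)e_1$.

It follows that $\mathcal C_p(t)=\mathcal S+p(t)e_1$ has property 1 of Definition 1 for piecewise linear $p\in\mathcal M_v$. For general $p$, take piecewise linear interpolants and a weak-* limit of the corresponding inputs. These sets use no preview, so $v\le v_n(0)$.

For the reverse estimate, first let $a=1$. For $s\ge0$, define
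$$\zeta(s)=\big((H*g)(s)-1,\ g(s),\ \dots,\ g^{(n-2)}(s)\big).$$
This function decays exponentially, $\zeta(0)=-e_1$, and $\dot\zeta=A\zeta+e_ng^{(n-1)}$. The set
$$\mathcal Z=\Big\{\int_0^\infty\zeta(s)\theta(s)\,ds:\ \|\theta\|_\infty\le1\Big\}$$
is compact, and its first coordinate is bounded by $E_0(g)$. Put
$$b(x)=-\min\big\{|q|+\|z\|_*:\ x=c+qe_1+z,\ c\in\mathcal Z\big\}.$$
Then $b$ is Lipschitz, with constant one in the direction $e_1$. Moreover, $\{b\ge0\}=\mathcal Z$ and, by (8), $b(x)\le E_0(g)-|x_1|$.

Let $b(x)\ge-1$, and take a minimizing decomposition with $c=\int_0^\infty\zeta\theta\,ds$. Define $q(t)=e^{-t}q$, $z(t)=e^{(A+e_nF)t}z$ and
$$c(t)=\int_0^\infty\zeta(s+t)\theta(s)\,ds+\int_0^t\zeta(t-s)\dot q(s)\,ds.$$
Since $|\dot q|\le1$, we have $c(t)\in\mathcal Z$. Differentiation gives $\dot c=Ac+e_nu_1-\dot qe_1$, where $u_1$ is continuous and $|u_1|\le\|g^{(n-1)}\|_1\le1/2$ for large $n$. Therefore $x(t)=c(t)+q(t)e_1+z(t)$ is a $C^1$ solution of (1) with the admissible input $u_1+Fz(t)$, and $b(x(t))\ge e^{-t}b(x)$. As $b$ is Lipschitz, $db(x;\dot x(0))\ge-b(x)$.

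Thus $b$ is a $1$-shiftable CBF with $\alpha(\xi)=\xi$. With $\alpha_p=\alpha$ and $\lambda=1$, it certifies speed one for the radius $\bar r=E_0(g)+1\le\tau+Cw$. The change of units (4) turns it into a shiftable CBF for input bound $a$ and radius $r$, with certified speed
$$a^{1/n}(r/\bar r)^{1-1/n}\ge(1-o(1))\frac{\pi r}{2n}.$$
Corollary 9 completes the proof. ∎

*Remark 2.* The bound $v_n(0)$ also limits (3) when $\ell_b$ is the full Euclidean Lipschitz constant. For the CBF just constructed, that constant can be brought arbitrarily close to one by using the coordinates $(x_1,Lx_2,\dots,Lx_n)$ with large $L$.

*Remark 3.* Time-varying offsets as in [1, Thm. 5], other transformations, and controller memory are covered by Definition 1 with $T=0$ whenever the resulting control-invariant sets are determined by the past of the motion. For motions restricted only in speed, they improve on $v_n^{\rm dec}$ by at most a factor $1+o(1)$.

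## IV. Numerical Examples

We first treat the double integrator by an elementary calculation, and then evaluate the limiting law.

### A. Double Integrator

For $n=2$ and $a=v=1$, consider the moving average $y(t)=\frac12\int_{t+T-2}^{t+T}p(s)\,ds$. It satisfies $|\dot y|\le1$ and $|\ddot y|\le1$. Its error is at most $1$ for $T=0$ and at most $1/2$ for $T=1$.

The first value is optimal, by the reversal argument familiar from pursuit games. Along $p(t)=t$, a safe trajectory has $\dot y(t_0)\ge1-\varepsilon$ at some time $t_0$. If the motion reverses at $t_0$, then over the next two time units $p$ falls by $2$, while $y$ falls by at most $2\varepsilon$. Hence $2r\ge2-2\varepsilon$.

By (4), $v_2(0)=\sqrt{ar}$ and $v_2(\infty)\ge\sqrt{2ar}$. For the values $a=7.5$ and $r=0.4$ of [1], these are about $1.73$ and $2.45$. The example in [1] also bounds the velocity by one and certifies $\|\dot p\|+\|\ddot p\|\le0.75$. The rescaled moving average respects that velocity bound and handles every motion with $\|\dot p\|\le1$ without preview.

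### B. Preview Needed at High Order

By Corollary 9, reaching a fraction $m$ of the full-knowledge speed requires, as $n\to\infty$, the preview $T=\tau\operatorname{artanh}(m)/m$.

| Fraction $m$ | 0.25 | 0.50 | 0.75 | 0.90 | 0.99 |
|---|---|---|---|---|---|
| Preview $T/\tau$ | 1.02 | 1.10 | 1.30 | 1.64 | 2.67 |

At $T=\tau$, the attainable fraction still tends to zero. Ten percent more preview raises its limit to one half.

## V. Conclusion

For integrator chains of growing order under translating constraints of bounded speed, the decoupled design with a suitable shiftable CBF is asymptotically optimal among designs without preview. Full knowledge of the motion improves the speed by a factor asymptotic to $4n/\pi^2$. A positive fraction of this gain is available only above the preview threshold $2n/\pi$, where the fraction solves the Curie–Weiss equation. Inside the window of width $n^{1/3}$, we have determined the order of the optimal radius, and its leading constant remains open.
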